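\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bD}{\mathbb{D}^{1,2}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dirac}{\boldsymbol{\delta}_0}
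\newcommand{\eps}{\varepsilon}
\newcommand{\ou}{\overline{u}}
\newcommand{\om}{\overline{m}}
\newcommand{\ox}{\overline{\xi}}

\title[Best deterministic drifts for linear SDEs]{Best deterministic drifts for linear SDEs with multiplicative noise: generalized minimizers and initial impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the best approximation of a scalar linear SDE with random drift $z$ and multiplicative noise by the same equation with a deterministic drift. Ascione and D'Onofrio characterized the minimizers in $L^1(0,T)$ by an Euler--Lagrange equation and left their existence open. For non-negative convex running costs of polynomial growth that are non-constant in the error and even, or nearly so, we prove that this equation always has a solution in an explicit space of distributions, and that the solution attains the original infimum. For regular, strictly convex costs of growth $p\ge 2$ we say more. If $z$ is regular in the Malliavin sense, the minimizer is an impulse at time zero plus an $L^2$ function, and we find the exact asymptotics of the quadratically penalized problems. For power costs with $p\ge2$ and a smooth scalar diffusion $z$, the impulse vanishes exactly when $z$ is initially uncorrelated with the noise. For a generic drift in a Brownian filtration, the minimizer is not a measure on any interval. In particular, the minimizer conjectured in the last example of Ascione and D'Onofrio does not exist.
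\end{abstract}

\maketitle

\section{Introduction}

In stochastic optimal control the controller usually observes the noise and reacts to it \cite{YZ}. If the input has to be fixed in advance, one is led to deterministic controls of stochastic equations. These have been studied for linear-quadratic problems with a positive effective control weight \cite{HT,LXZ} and for reaction-diffusion equations \cite{SW}. They also arise in model reduction, where a random forcing term is to be replaced by a function of time. The cost then measures only the error in the state, and nothing bounds the control along a minimizing sequence.

The model treated here is
\begin{equation}\label{eq:sde}
dX(t)=[a(t)X(t)+z(t)]dt+X(t)dW(t),\qquad t\in[0,T],
\end{equation}
where $a\in L^\infty(0,T)$ and $z$ is an adapted process. Let $X_u$ solve the same equation, from the same initial value, with a deterministic function $u$ in place of $z$. One wishes to minimize
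\begin{equation}\label{eq:J}
J[u]=\E\int_0^T F(t,\xi_u(t))dt,\qquad \xi_u=X-X_u,\quad u\in L^1(0,T).
\end{equation}

For additive noise, existence and uniqueness were studied in \cite{ADKP}. Problem \eqref{eq:sde}--\eqref{eq:J} was posed by Ascione and D'Onofrio \cite{AD}. Their main result \cite[Theorems 3.2 and 4.1]{AD} is that, for convex $F$ of class $C^2$ with polynomial growth, $u$ is a minimizer if and only if it solves an Euler--Lagrange equation. They leave open whether this equation can be solved. They obtain a minimizer provided that the solutions of penalized problems are bounded in an Orlicz class. If $F$ is strictly convex and has a minimizer in $L^r$ with $r>2\sqrt2$, they show that the penalized states converge in law along a sequence \cite[Theorems 5.11 and 5.15]{AD}. They verify existence for the quadratic cost with $z$ independent of $W$, and conjecture it on numerical grounds in an example where $z$ depends on $W$. Analogous boundedness criteria are known for linear-quadratic problems with adapted controls \cite{SLY,ZYM}. Such criteria do not tell from the data whether the bound holds, and we know of no later work that does so for \eqref{eq:J}.

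Our first result, Theorem \ref{thm:main}, adds existence to the characterization of \cite{AD}. We extend $J$ to the distributions $u=m'-am$ with $m$ square integrable on compact subsets of $[0,T)$. Suppose that $F(t,\cdot)$ is non-negative, convex, non-constant, of polynomial growth and even; a weaker symmetry suffices. Then the extended functional has a minimizer, its minimum equals $\inf_{L^1}J$, and the Euler--Lagrange equation remains necessary and sufficient. Neither smoothness nor superlinear growth is needed, because the noise itself provides an $L^2$ bound on $m$. If $F$ is strictly convex, the states converge strongly along every minimizing sequence. For even costs, all this holds under the hypotheses (H1)--(H5+) of \cite{AD} with no further assumption.

We then ask when the minimizer is a function. Here we assume that $F$ is regular, strictly convex and of growth $p\ge2$, which includes all the power costs of \cite{AD}. If $z$ has all moments and its Malliavin derivative has a factorized form, as for smooth diffusions, the minimizer is $c\dirac+v$, where $\dirac$ is the Dirac mass at $0$ and $v\in L^2(0,T)$ (Theorem \ref{thm:structure}). When $F(0,\cdot)$ is minimal at $0$, we get $c=0$ for such drifts independent of $W$. For a smooth scalar diffusion, $c$ then has the sign of the initial coefficient of $dW$ (Corollary \ref{cor:diffusion}). For a generic drift in a Brownian filtration, in contrast, the minimizer is not a measure on any interval (Theorem \ref{thm:generic}). Finally, for the regular costs and drifts above, Theorem \ref{thm:rate} gives the exact leading term, of order $\sqrt\delta$, of the error caused by a quadratic penalty of size $\delta$. These results disprove the conjecture of \cite[Section 6.4]{AD}.

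Taking a primitive of the control as the new unknown is a classical device of singular control \cite{Goh}. Impulsive minimizers and boundary layers are well understood for deterministic linear-quadratic problems; see \cite{OJ} and the work of Guerra and Sarychev \cite{GS}. In the present problem the new unknown enters the diffusion coefficient, the cost is not quadratic, and the initial error is zero. The impulse is caused by the dependence between $z$ and $W$.

Section \ref{sec:setting} introduces generalized controls. Section \ref{sec:existence} proves existence and the optimality conditions, and Section \ref{sec:structure} describes the minimizer. Section \ref{sec:penal} treats the penalized problems. Section \ref{sec:examples} contains examples, including a closed formula for the quadratic cost. References to \cite{AD} follow the numbering of its arXiv version.

\section{The linear equation and generalized controls}\label{sec:setting}

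\subsection{The linear equation}
Let $(\Omega,\cF,\cF_t,\bP)$ satisfy the usual conditions and let $W$ be an $\cF_t$-Brownian motion. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, always with $1\le q<\infty$, and $C$ for constants that may change from line to line. For processes, ``a.e.'', ``integrable'' and ``in measure'' refer to $dt\otimes\bP$. We assume:
\begin{itemize}
\item[(\emph{H1})] $z$ is progressively measurable and $\int_0^T\|z(t)\|_pdt<\infty$ for some $p\in[1,\infty)$.
\end{itemize}
Let $\cL_p$ be the Banach space of these processes. Set
\[
A(t)=\int_0^ta(s)ds,\qquad Y(t)=e^{A(t)+W(t)-t/2},\qquad \Phi(t,s)=\frac{Y(t)}{Y(s)},\qquad \cS z(t)=\int_0^t\Phi(t,s)z(s)ds.
\]
The error $\xi_u$ does not depend on the initial value, which we take to be zero. By It\^o's formula, $X=\cS z$ and $X_u=\cS u$. Since $\Phi(t,s)$ is independent of $\cF_s$ for $s\le t$,
\begin{equation}\label{eq:Sbound}
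\sup_{t\le T}\|\cS z(t)\|_p\le C\int_0^T\|z(s)\|_pds.
\end{equation}
We also use the standard consequence of the Burkholder--Davis--Gundy and Gronwall inequalities: if $d\zeta=(a\zeta+f)dr+(\zeta+g)dW$ on $[s,t]$ and $\zeta(s)=0$, then for $q\ge2$
\begin{equation}\label{eq:bdg}
\Big\|\sup_{[s,t]}|\zeta|\Big\|_q\le C_q\int_s^t\|f(r)\|_qdr+C_q\Big(\int_s^t\|g(r)\|_q^2dr\Big)^{1/2}.
\end{equation}

\subsection{Generalized controls}
Let $\cM=\bigcap_{\tau<T}L^2(0,\tau)$, with the metrizable topology of convergence in each $L^2(0,\tau)$. For $m\in\cM$, let $\cN m$ be the solution of
\[
dN=aN\,dt+(N+m)dW,\qquad N(0)=0,
\]
and put $\cR m=m+\cN m$. If $u\in L^1(0,T)$, the mean $m_u=\E[\cS u]$ solves $m'=am+u$ with $m(0)=0$. Subtracting this from the equation for $\cS u$ gives $\cS u=\cR m_u$.

\begin{defn}
The space $\cU$ of generalized controls consists of the distributions $u=m'-am$ on $(-\infty,T)$, where $m\in\cM$ is extended by zero to negative times. The function $m$ is determined by $u$ and is denoted by $m_u$. We set $\cS u=\cR m_u$ and $\xi_u=X-\cS u$.
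\end{defn}

Thus $u=c\dirac+v$ with $v\in L^1(0,T)$ if and only if $m_u$ is absolutely continuous on $[0,T]$ and $m_u(0)=c$. In that case $\cS u=cY+\cS v$, so an impulse shifts the initial value of the approximating process. Likewise, $u$ is a Radon measure on an open interval if and only if $m_u$ has locally bounded variation there.

The lower bound in the next lemma is the source of compactness.

\begin{lem}\label{lem:moments}
For $m\in\cM$ and $t<T$ we have $\E[\cN m(t)]=0$ and
\begin{gather}
\E[\cN m(t)^2]=\int_0^te^{2A(t)-2A(s)+t-s}m(s)^2ds,\label{eq:second}\\
\Big\|\sup_{[0,t]}|\cN m|\Big\|_q\le C_q\|m\|_{L^2(0,t)},\qquad |m(t)|+\|m\|_{L^2(0,t)}\le C\|\cR m(t)\|_1.\label{eq:twosided}
\end{gather}
The constants do not depend on $m$ or $t$. If $m\in L^2(0,T)$, the assertions on $\cN m$ also hold for $t=T$.
\end{lem}
\begin{proof}
The first bound in \eqref{eq:twosided} follows from \eqref{eq:bdg}. For $N=\cN m$ we have $(\E N)'=a\E N$, so $\E N=0$. It\^o's formula then gives $(\E N^2)'=(2a+1)\E N^2+m^2$, which is \eqref{eq:second}. By H\"older's inequality,
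\[
\|N(t)\|_2^3\le\|N(t)\|_1\|N(t)\|_4^2\le C\|N(t)\|_1\|m\|_{L^2(0,t)}^2.
\]
With \eqref{eq:second}, this yields $\|m\|_{L^2(0,t)}\le C\|N(t)\|_1$. Finally, $m(t)=\E[\cR m(t)]$, so $|m(t)|\le\|\cR m(t)\|_1$ and $\|N(t)\|_1\le2\|\cR m(t)\|_1$.
\end{proof}

\subsection{The approximation problem}
We use the following hypotheses on the running cost.
\begin{itemize}
\item[(\emph{H2})] $F(t,\xi)$ is measurable in $t$ and convex in $\xi$, and $0\le F(t,\xi)\le L(t)(1+|\xi|^p)$, where $L\in L^1(0,T)$ and $L\ge1$.
\item[(\emph{H2+})] (\emph{H2}) holds and $F(t,\cdot)$ is strictly convex for every $t$.
\item[(\emph{H3})] There is $b\ge1$ such that, for a.e.\ $t$, the function $F(t,\cdot)$ is not constant and
\[
F(t,-\xi/b)\le F(t,\xi)+L(t),\qquad\xi\in\R.
\]
\end{itemize}
Hypotheses (H1)--(H5) of \cite{AD} imply our (\emph{H1}) and (\emph{H2}). The inequality in (\emph{H3}) holds for every even cost. After enlarging $L$, it also holds whenever $C^{-1}|\xi|^p-C\le F\le C(1+|\xi|^p)$. By convexity it implies
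\begin{equation}\label{eq:sym}
F(t,\theta\xi)\le F(t,\xi)+L(t)\qquad\text{for }|\theta|\le1/b.
\end{equation}

Let $\nu=L(t)dt\otimes\bP$ and $I(y)=\E\int_0^TF(t,y(t))dt$. On $L^p(\nu)$ the functional $I$ is convex and bounded on bounded sets, hence Lipschitz on bounded sets. By \eqref{eq:Sbound}, $J$ is finite, convex and continuous on $L^1(0,T)$. We extend it to $\cU$ by
\[
J[u]=\widehat J[m_u],\qquad \widehat J[m]=I(X-\cR m)\in[0,\infty].
\]
If $m_n\to m$ in $\cM$, then $\cR m_n\to\cR m$ in measure by Lemma \ref{lem:moments}. By Fatou's lemma, $\widehat J$ is therefore lower semicontinuous.

\section{Existence of a minimizer and optimality conditions}\label{sec:existence}

We first show that the extension does not lower the infimum. The difficulty is that $\|m\|_{L^2(0,t)}$ may blow up as $t\to T$, while $F$ need not be comparable to a power.

\begin{prop}\label{prop:nogap}
Assume (H1), (H2) and (H3). If $u\in\cU$ and $J[u]<\infty$, there are $u_n\in L^\infty(0,T)$ such that $m_{u_n}\to m_u$ in $\cM$ and $J[u_n]\to J[u]$.
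\end{prop}
\begin{proof}
Say that $m_n$ approximates $m$ if $m_n\to m$ in $\cM$ and $\limsup\widehat J[m_n]\le\widehat J[m]$. We approximate a function $m$ of finite cost successively by functions in $L^2(0,T)$, in $L^\infty(0,T)$ and in $C_c^\infty(0,T)$. A diagonal argument and lower semicontinuity then give the result.

\emph{Step 1: from $\cM$ to $L^2(0,T)$.} Write $\xi=X-\cR m$. For $\tau<t$, put
\[
y_\tau(t)=\cR(m\one_{[0,\tau]})(t)=\Phi(t,\tau)\cN m(\tau).
\]
Then $R:=\cR m(t)=\Phi(t,\tau)\cN m(\tau)+\cR(m\one_{(\tau,T)})(t)$. The centered variable $\cN m(\tau)$ is independent of the pair formed by $\Phi(t,\tau)$ and the last summand. Replace it by a copy independent of $W$. This gives a variable $R'$ with the law of $R$, and $y_\tau(t)=\E[R-R'\mid W]$. By Jensen's inequality,
\[
\E F(t,\eps y_\tau(t))\le\tfrac12\E F(t,2\eps R)+\tfrac12\E F(t,-2\eps R).
\]
Since $2\eps R$ is the midpoint of $4\eps X(t)$ and $-4\eps\xi(t)$, \eqref{eq:sym} gives
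\begin{equation}\label{eq:ell}
\E F(t,\eps y_\tau(t))\le\ell(t):=\E F(t,X(t))+\E F(t,\xi(t))+L(t)\qquad\text{for }|\eps|\le\frac1{4b}.
\end{equation}
The function $\ell$ is integrable and does not depend on $\tau$.

Fix $\theta\in(0,1)$ and an integer $n\ge8b/(1-\theta)$. For $0=\tau_0<\tau_1<\dots<\tau_{n+1}=T$, let
\[
\widetilde m=\frac\theta n\sum_{k=1}^nm\one_{[0,\tau_k]}\in L^2(0,T).
\]
On $(0,\tau_1)$ we have $X-\cR\widetilde m=\theta\xi+(1-\theta)X$. For $1\le j\le n$, set $\theta_j=\theta(1-j/n)$ and $\eps_j=2\theta/(n(1-\theta_j))\le1/(4b)$. On $(\tau_j,\tau_{j+1})$ we have the convex combination
\[
X-\cR\widetilde m=\theta_j\xi+\frac{1-\theta_j}2\Big(2X-\eps_j\sum_{1\le k<j}y_{\tau_k}\Big)+\frac{1-\theta_j}2\big(-\eps_jy_{\tau_j}\big).
\]
We estimate the middle term by (\emph{H2}) and Lemma \ref{lem:moments}, and the last term by \eqref{eq:ell}. This gives
\[
\widehat J[\widetilde m]\le\widehat J[m]+(1-\theta)\widehat J[0]+2\int_{\tau_1}^T\ell\,dt+C_n\sum_{j=1}^n\big(1+\|m\|^p_{L^2(0,\tau_{j-1})}\big)\int_{\tau_j}^TL\,dt,
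\]
with $C_n$ independent of the $\tau_j$. The last two terms become arbitrarily small if $\tau_1,\dots,\tau_n$ are chosen, in this order, close enough to $T$. As $\widetilde m=\theta m$ on $(0,\tau_1)$, it remains to let $\theta\to1$ and $\tau_1\to T$.

\emph{Step 2: from $L^2(0,T)$ to $L^\infty(0,T)$.} Let $m_k=m\one_{\{|m|\le k\}}$ and $\theta\in(0,1)$. Then
\[
X-\cR(\theta m_k)=\theta(X-\cN m-m_k)+(1-\theta)\Big(X+\frac\theta{1-\theta}\cN(m-m_k)\Big).
\]
At each time, $X-\cN m-m_k$ equals either $X-\cR m$ or $X-\cN m$, and $I$ is finite at both processes. Hence $I(X-\cN m-m_k)\to\widehat J[m]$ by dominated convergence. Also $\cN(m-m_k)\to0$ in $L^p(\nu)$. Thus $\limsup_k\widehat J[\theta m_k]\le\theta\widehat J[m]+(1-\theta)\widehat J[0]$, and we let $\theta\to1$.

\emph{Step 3: from $L^\infty(0,T)$ to $C_c^\infty(0,T)$.} Take uniformly bounded $m_k\in C_c^\infty(0,T)$ converging to $m$ a.e. Then $\cR m_k\to\cR m$ in $L^p(\nu)$, where $I$ is continuous.
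\end{proof}

We say that $u\in\cU$ \emph{solves the Euler--Lagrange equation} if there is a measurable process $\gamma$, with $\gamma(t)\in\partial_\xi F(t,\xi_u(t))$ a.e.\ and $\gamma\xi_u$ integrable, such that
\begin{equation}\label{eq:EL}
\int_s^T\E[\gamma(t)\Phi(t,s)]dt=0\qquad\text{for all }s\in[0,T].
\end{equation}
Here $\partial_\xi F$ is the subdifferential. The proof below shows that the integral converges absolutely. For $u\in L^1(0,T)$ the integrability of $\gamma\xi_u$ is automatic, since $|\gamma\xi_u|\le F(t,2\xi_u)+F(t,0)$. For differentiable $F$, \eqref{eq:EL} is the equation of \cite{AD}.

\begin{thm}\label{thm:main}
Assume (H1) and (H2).
\begin{enumerate}
\item A function $u\in L^1(0,T)$ minimizes $J$ over $L^1(0,T)$ if and only if it solves the Euler--Lagrange equation.
\item If (H3) also holds, then $J$ attains its minimum on $\cU$ and
\[
\min_{\cU}J=\inf_{L^1(0,T)}J.
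\]
The minimizers are exactly the solutions in $\cU$ of the Euler--Lagrange equation. Under (H2+) there is only one.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Existence under (H3).} A non-constant convex function tends to $+\infty$ in at least one direction. By (\emph{H3}), $F(t,\cdot)$ does so in both. Hence the measurable function
\[
\lambda(t)=\inf_{\xi\ne0}\frac{1+F(t,\xi)}{|\xi|}
\]
satisfies $0<\lambda\le3L$ a.e. By \eqref{eq:twosided}, for $\tau<T$,
\begin{equation}\label{eq:coercive}
\|m\|_{L^2(0,\tau)}\int_\tau^T\lambda\,dt\le C\,\E\int_0^T\lambda|\cR m|\,dt\le C(1+\widehat J[m]).
\end{equation}
A minimizing sequence for $\widehat J$ therefore has a subsequence converging weakly in every $L^2(0,\tau)$. By Mazur's lemma, convex combinations of its tails converge in $\cM$. Their limit is a minimizer, by convexity and lower semicontinuity. Proposition \ref{prop:nogap} gives equality of the infima. Uniqueness under (\emph{H2+}) holds because $\xi_u$ determines $m_u=\E X-\E\xi_u$.

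\emph{A duality identity.} Let $F^*(t,\cdot)\ge-L(t)$ be the convex conjugate of $F(t,\cdot)$. If $F^*(t,\gamma)$ is integrable, the inequality $|\gamma y|\le F^*(t,\gamma)+L(1+|y|^p)$ shows that $\langle\gamma,y\rangle=\E\int_0^T\gamma y\,dt$ is a bounded functional on $L^p(\nu)$. The map $s\mapsto\Phi(\cdot,s)\one_{[s,T]}$ is continuous into $L^p(\nu)$. So the left side $\Gamma(s)$ of \eqref{eq:EL} is continuous, and $\langle\gamma,\cS v\rangle=\int_0^Tv\Gamma\,ds$ for $v\in L^1(0,T)$. Thus \eqref{eq:EL} says precisely that $\gamma$ annihilates $\cS L^1(0,T)$.

Call $\gamma$ a multiplier if $F^*(t,\gamma)$ is integrable and \eqref{eq:EL} holds. Put $J^*[\gamma]=\langle\gamma,X\rangle-\E\int_0^TF^*(t,\gamma)dt$. For a multiplier $\gamma$ and $u\in L^1(0,T)$,
\begin{equation}\label{eq:duality}
J[u]-J^*[\gamma]=\E\int_0^T\big(F(t,\xi_u)+F^*(t,\gamma)-\gamma\xi_u\big)dt.
\end{equation}
The integrand is non-negative and vanishes exactly where $\gamma\in\partial_\xi F(t,\xi_u)$.

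Under (\emph{H3}), \eqref{eq:duality} extends to every $u\in\cU$ of finite cost. Indeed, take $u_n$ from Proposition \ref{prop:nogap}. By Scheff\'e's lemma, $F(t,\xi_{u_n})\to F(t,\xi_u)$ in $L^1(dt\otimes\bP)$. By \eqref{eq:sym},
\[
|\gamma\xi_{u_n}|\le b\big(F^*(t,\gamma)+F(t,\xi_{u_n})+L\big),
\]
so Vitali's theorem allows us to pass to the limit.

\emph{Sufficiency.} Suppose that $u$ and $\gamma$ solve the Euler--Lagrange equation. Then $F(t,\xi_u)+F^*(t,\gamma)=\gamma\xi_u$ is integrable. Both summands are at least $-L$, so both are integrable. Hence $\gamma$ is a multiplier, and \eqref{eq:duality} gives $J[u]=J^*[\gamma]\le J[v]$ for every competitor $v$, in either part of the theorem.

\emph{Necessity.} Let $j=\inf_{L^1}J$. The continuous convex functional $I$ is at least $j$ on the affine subspace $X+\cS L^1(0,T)$ of $L^p(\nu)$. By the Hahn--Banach theorem, it has a continuous affine minorant $\langle\gamma,\cdot\rangle-d$ that equals $j$ on this subspace. The conjugate of $I$ is $\gamma\mapsto\E\int_0^TF^*(t,\gamma)dt$ by Rockafellar's theorem \cite{Ro}, so this integral is at most $d$. Thus $\gamma$ is a multiplier and $J^*[\gamma]\ge j$. If $J[u]=j$, the integrand in \eqref{eq:duality} must vanish. Then $\gamma\in\partial_\xi F(t,\xi_u)$ and $\gamma\xi_u$ is integrable.
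\end{proof}

\begin{rmk}
Part (1) contains \cite[Theorem 4.1]{AD} and the convex case of \cite[Theorem 3.2]{AD}. Part (2) needs some hypothesis beyond strict convexity: for $F=\log(1+e^\xi)$ we have $\gamma>0$, and \eqref{eq:EL} has no solution.
\end{rmk}

The next proof uses a standard strict convexity argument; compare \cite{Vi}.

\begin{prop}\label{prop:conv}
Assume (H1), (H2+) and (H3), and let $\ou$ be the minimizer. If $u_n\in\cU$ and $J[u_n]\to J[\ou]$, then
\[
\int_0^\tau\|\cS u_n(t)-\cS\ou(t)\|_q^2dt\to0\qquad\text{for all $\tau<T$ and all $q$}.
\]
If moreover $|\xi|^p\le C(1+F(t,\xi))$, then $\cS u_n\to\cS\ou$ in $L^p(dt\otimes\bP)$ and $m_{u_n}\to m_{\ou}$ in $L^p(0,T)$.
\end{prop}
\begin{proof}
Let $d(t,y)=\frac12F(t,y)+\frac12F(t,\xi_{\ou})-F(t,\frac12(y+\xi_{\ou}))$. This function is positive for $y\ne\xi_{\ou}$ and increases as $y$ moves away from $\xi_{\ou}$ on either side. By minimality,
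\[
\E\int_0^Td(t,\xi_{u_n})dt\le\tfrac12(J[u_n]-J[\ou])\to0.
\]
Hence $\xi_{u_n}\to\xi_{\ou}$ in measure, and $F(t,\xi_{u_n})$ converges in $L^1(dt\otimes\bP)$ by Scheff\'e's lemma. Since $\lambda|\xi|\le1+F$, Vitali's theorem gives $\E\int_0^T\lambda|\xi_{u_n}-\xi_{\ou}|dt\to0$. The first inequality of \eqref{eq:coercive} yields $m_{u_n}\to m_{\ou}$ in $\cM$, and Lemma \ref{lem:moments} gives the first claim. The second follows from Vitali's theorem and $m_u=\E[\cS u]$.
\end{proof}

\section{Structure of the minimizer}\label{sec:structure}

\subsection{Regular costs and regular drifts}
Subscripts on $F$ denote partial derivatives. We assume:
\begin{itemize}
\item[(\emph{H4})] (\emph{H2+}) holds with $p\ge2$. The derivatives $F_\xi$ and $F_{\xi\xi}$ exist and are continuous on $[0,T]\times\R$, and $F(t,\cdot)\in C^3(\R\setminus\{0\})$. Moreover,
\begin{gather*}
|\xi|^p\le C(1+F),\qquad F+|F_\xi|+F_{\xi\xi}+\xi^2|F_{\xi\xi\xi}|\le C(1+|\xi|^p)\quad(\xi\ne0),\\
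|F_\xi(t,\xi)-F_\xi(s,\xi)|\le C(1+|\xi|^p)|t-s|.
\end{gather*}
\end{itemize}
The costs $|\xi|^p/p$ with $p\ge2$ satisfy (\emph{H4}). It implies (\emph{H3}), and we may take $L$ constant. We write $\ou$ for the unique minimizer in $\cU$, and $\om=m_{\ou}$, $\ox=\xi_{\ou}$. The lower bound on $F$ gives $\om\in L^p(0,T)$. By Theorem \ref{thm:main}, $J$ has a minimizer in $L^1(0,T)$ if and only if $\ou\in L^1(0,T)$.

Let $\cG$ be a $\sigma$-field independent of $W$. We denote by $D$ the Malliavin derivative with respect to $W$ on $L^2(\cG\vee\sigma(W(t),t\le T))$, with $\cG$-measurable variables treated as constants, and by $\bD$ its domain. We use the following standard facts \cite[Chapter 1]{Nu}. The operator $D$ is closed. The chain rule holds for $C^1$ functions with polynomially bounded gradient, applied to variables $\Theta\in\bD$ such that $\Theta$ and $\|D\Theta\|_{L^2(0,T)}$ have all moments. For $\Theta\in\bD$ and square integrable $g$ adapted to $W$,
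\begin{equation}\label{eq:ibp}
\E\Big[\Theta\int_0^Tg\,dW\Big]=\E\int_0^Tg(s)D_s\Theta\,ds.
\end{equation}
Finally, let $\cH_\tau=\cG\vee\sigma(W(r)-W(\tau),\tau\le r\le T)$. The Gaussian Poincar\'e inequality, applied conditionally on $\cH_\tau$, gives
\begin{equation}\label{eq:poincare}
\|\Theta-\E[\Theta\mid\cH_\tau]\|_2^2\le\int_0^\tau\|D_s\Theta\|_2^2ds.
\end{equation}
In particular, $D\Theta=0$ if and only if $\Theta$ is $\cG$-measurable.

Let $\cI$ be the class of continuous $\cF_t$-semimartingales $\beta=\beta(0)+\int_0^\cdot\mu\,dt+M$, where $M$ is a martingale with $M(0)=0$ and $d\langle M\rangle=\sigma^2dt$, such that for every $q$
\[
\|\beta(0)\|_q+\int_0^T\|\mu(t)\|_q^2dt+\operatorname*{ess\,sup}_{t\le T}\|\sigma(t)\|_q<\infty.
\]
By It\^o's formula, $\cI$ is closed under products and contains $Y$ and $1/Y$. Our hypothesis on the drift is:
\begin{itemize}
\item[(\emph{H5})] For some $\cG$ as above, $z(t)\in\bD$ for a.e.\ $t$, and
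\[
D_sz(t)=\alpha(t)\cdot\beta(s)\,\one_{\{s\le t\}}.
\]
Here $\alpha$ is a measurable $\R^d$-valued process, $\beta\in\cI^d$, and $\int_0^T(\|z(t)\|_q^2+\|\alpha(t)\|_q^2)dt<\infty$ for every $q$.
\end{itemize}
We write $D_0z(t)=\alpha(t)\cdot\beta(0)$. A drift independent of $W$ with the stated moments satisfies (\emph{H5}) with $\cG=\sigma(z)$ and $\alpha=0$. Diffusions are treated in Section \ref{sec:examples}.

The following lemma is proved in Appendix \ref{app}. It requires no differentiability of $\Theta$.

\begin{lem}\label{lem:H1}
If $\beta\in\cI$ and $\Theta\in L^2(dt\otimes\bP)$, then $s\mapsto\E[\beta(s)\int_s^T\Theta(t)dt]$ is continuous on $[0,T]$ and belongs to $H^1(0,T)$.
\end{lem}

\subsection{A pointwise form of the Euler--Lagrange equation}
In this subsection we assume (\emph{H1}), (\emph{H4}) and (\emph{H5}), except that we allow an extra deterministic term $h\in C([0,T])$:
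\begin{equation}\label{eq:withh}
D_sz(t)=\big(\alpha(t)\cdot\beta(s)+h(s)\big)\one_{\{s\le t\}}.
\end{equation}
This term is needed only for Theorem \ref{thm:generic}. Put
\[
\eta=X-\cN\om=\ox+\om,\qquad Q(t)=F_{\xi\xi}(t,\ox(t))\ge0,\qquad K(s)=\int_s^TQ(t)Y(t)^2dt,
\]
and define the deterministic functions
\begin{gather*}
\phi(s)=\E F_\xi(s,\ox(s)),\qquad\kappa(s)=\E\frac{K(s)}{Y(s)^2},\qquad\pi(s)=\E\Big[\frac1{Y(s)}\int_s^T\frac KY\,dr\Big],\\
\rho(s)=\E\frac{K(s)\eta(s)}{Y(s)^2}+\E\Big[\frac{\beta(s)}{Y(s)}\cdot\int_s^T\frac{K\alpha}Y\,dr\Big].
\end{gather*}
Since $\om\in L^p\subset L^2$, the variable $\sup_{[0,T]}|\eta|$ has all moments, and $\|Q(t)\|_q\le C_q(1+|\om(t)|^p)$ is integrable in $t$. Hence $\kappa$, $\pi$ and $\rho$ are bounded.

We now differentiate \eqref{eq:EL} in $s$. The computation parallels the identification of the martingale integrand of a backward SDE with a Malliavin derivative \cite{EPQ}.

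\begin{lem}\label{lem:pointwise}
For a.e.\ $s\in(0,T)$,
\begin{equation}\label{eq:pointwise}
\kappa(s)\om(s)-\phi(s)=\rho(s)+h(s)\pi(s).
\end{equation}
Moreover, $\om\in L^\infty(0,T)$ and $\kappa,\pi,\rho\in H^1(0,T)$.
\end{lem}
\begin{proof}
For $r\le t$ we have $D_s\Phi(t,r)=\Phi(t,r)\one_{\{r<s\le t\}}$. Being closed, $D$ commutes with the integrals defining $\cS z(t)$ and $\cS u(t)$ for $u\in L^1$. In particular, $D_s\cN m(t)=\Phi(t,s)\cR m(s)\one_{\{s\le t\}}$ for $m=m_u$. This extends to all $m\in L^2(0,T)$ by density and Lemma \ref{lem:moments}. Thus $\eta(t)\in\bD$ for all $t\le T$, and
\begin{equation}\label{eq:Deta}
D_s\eta(t)=Y(t)\Big(\frac{\ox(s)}{Y(s)}+\int_s^t\frac{\alpha(r)\cdot\beta(s)+h(s)}{Y(r)}dr\Big)\one_{\{s\le t\}}.
\end{equation}

Fix $t$, and let $\Theta=F_\xi(t,\ox(t))Y(t)$ and $f_t(r)=\E[\Theta/Y(r)]$. For $r\le t$, the chain rule gives $D_r\Theta=\Theta+Y(t)Q(t)D_r\eta(t)$. Since $d(1/Y)=(1-a)Y^{-1}dr-Y^{-1}dW$, \eqref{eq:ibp} yields
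\[
f_t(s)=\phi(t)+\int_s^t\Big(a(r)f_t(r)+\E[Q(t)\Phi(t,r)D_r\eta(t)]\Big)dr.
\]
The integrand is bounded in absolute value by $C(1+|\om(t)|^p)(1+|\om(r)|)$. We may therefore integrate over $t\in(s,T)$ and exchange the integrals. By \eqref{eq:EL}, $\int_r^Tf_t(r)dt=0$ for every $r$. Differentiating what remains in $s$, we obtain
\[
\phi(s)+\int_s^T\E[Q(t)\Phi(t,s)D_s\eta(t)]dt=0\quad\text{for a.e.\ }s.
\]
Substituting \eqref{eq:Deta} and $\ox=\eta-\om$ gives \eqref{eq:pointwise}.

By \eqref{eq:pointwise} and $\kappa\ge0$, we have $\om\phi\ge-C|\om|$. By convexity,
\[
\E F(s,\ox(s))\le\E F(s,\eta(s))-\om(s)\phi(s)\le C(1+|\om(s)|).
\]
The left side is at least $C^{-1}|\om(s)|^p-C$, so $\om$ is bounded. Since $d\eta=(a\eta+z)dt+(\eta-\om)dW$, it follows that $\eta\in\cI$. Also $\|Q(t)\|_q$ is now bounded in $t$. Lemma \ref{lem:H1} thus applies to every term of $\kappa$, $\pi$ and $\rho$.
\end{proof}

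Let $M_0=\|\om\|_{L^\infty}$, and let $\cT$ be a set of full measure on which \eqref{eq:pointwise} holds and $|\om|\le M_0$. The function $\psi(t,x)=\E F_{\xi\xi}(t,\eta(t)-x)$ is non-negative and continuous on $[0,T]\times\R$.

\begin{lem}\label{lem:incr}
There is a non-negative $g\in L^2(0,T)$ with the following property. For all $s<t$ in $\cT$ there is $x\in[-M_0,M_0]$ such that
\begin{equation}\label{eq:incr}
\Big|\big(\psi(t,x)+\kappa(t)\big)\big(\om(t)-\om(s)\big)-(h\pi)(t)+(h\pi)(s)\Big|\le\int_s^tg\,dr+C\|\om-\om(s)\|_{L^2(s,t)}.
\end{equation}
\end{lem}
\begin{proof}
We split $\phi(t)-\phi(s)$ into three differences. First, the mean value theorem gives $x$ with
\[
\phi(t)-\E F_\xi(t,\eta(t)-\om(s))=-\psi(t,x)(\om(t)-\om(s)).
\]
Second, the process $\zeta(r)=\eta(r)-\om(s)-\Phi(r,s)\ox(s)$ vanishes at $s$ and satisfies
\[
d\zeta=(a\zeta+a\om(s)+z)dr+(\zeta+\om(s)-\om(r))dW.
\]
By the growth of $F_{\xi\xi}$, the Cauchy--Schwarz inequality and \eqref{eq:bdg},
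\begin{align*}
\big|\E F_\xi(t,\eta(t)-\om(s))-\E F_\xi(t,\Phi(t,s)\ox(s))\big|&\le C\|\zeta(t)\|_2\\
&\le C\int_s^t(1+\|z(r)\|_2)dr+C\|\om-\om(s)\|_{L^2(s,t)}.
\end{align*}
Third, $r\mapsto\Phi(r,s)\ox(s)$ either vanishes identically or never vanishes. We can thus apply It\^o's formula to $F_\xi(t,\cdot)$ along this process. The drift is $a\xi F_{\xi\xi}+\frac12\xi^2F_{\xi\xi\xi}$, which has polynomial growth. Together with the Lipschitz bound in time, this gives
\[
\big|\E F_\xi(t,\Phi(t,s)\ox(s))-\phi(s)\big|\le C(t-s).
\]
Subtracting \eqref{eq:pointwise} at $s$ from \eqref{eq:pointwise} at $t$ now proves \eqref{eq:incr}, with $g=C(1+\|z\|_2+|\kappa'|+|\rho'|)$.
\end{proof}

To use \eqref{eq:incr} we need a lower bound for $\psi+\kappa$, although $F_{\xi\xi}$ may vanish. The next lemma shows that either such a bound holds or $\om$ is explicit.

\begin{lem}\label{lem:alt}
At least one of the following holds.
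\begin{enumerate}
\item[(a)] $\psi(t,x)+\kappa(t)$ has a positive minimum on $[0,T]\times[-M_0,M_0]$, and $\bP(K(s)>0)>0$ for every $s<T$.
\item[(b)] For a.e.\ $s$,
\begin{equation}\label{eq:degenerate}
\om(s)=\E X(s)+\E\Big[Y(s)\beta(s)\cdot\int_s^T\frac\alpha Y\,dr\Big]+h(s)\,\E\Big[Y(s)\int_s^T\frac{dr}Y\Big].
\end{equation}
\end{enumerate}
The three expectations in \eqref{eq:degenerate} belong to $H^1(0,T)$.
\end{lem}
\begin{proof}
If $D\eta(T)=0$, solve \eqref{eq:Deta} with $t=T$ for $\ox(s)$ and take expectations. This gives (b).

Suppose that $D\eta(T)\ne0$. If $\psi(T,x)=0$ for some $x$, the chain rule gives $DF_\xi(T,\eta(T)-x)=0$. Then $F_\xi(T,\eta(T)-x)$ is $\cG$-measurable. So is $\eta(T)$, because $F_\xi(T,\cdot)$ is strictly increasing, and this is a contradiction. Hence $\psi>0$ on $[\tau,T]\times[-M_0,M_0]$ for some $\tau<T$. In particular $\E Q(t)>0$ for a.e.\ $t>\tau$. Therefore $\bP(K(s)>0)>0$ and $\kappa(s)>0$ for all $s<T$, and (a) follows by continuity.

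The last assertion follows from $(\E X)'=a\E X+\E z$ and Lemma \ref{lem:H1}.
\end{proof}

\subsection{Existence and non-existence in $L^1(0,T)$}

\begin{thm}\label{thm:structure}
Assume (H1), (H4) and (H5). Then
\[
\ou=c\dirac+v\qquad\text{with }c\in\R,\quad v\in L^2(0,T),
\]
and $J$ has a minimizer in $L^1(0,T)$ if and only if $c=0$.

Suppose also that $F_\xi(0,0)=0$. If $D_0z$ is a.e.\ positive, a.e.\ zero or a.e.\ negative, then $c$ is positive, zero or negative, respectively. In particular, $c=0$ if $z$ is independent of $W$.
\end{thm}
\begin{proof}
Here $h=0$. We must show that $\om\in H^1(0,T)$; then $c=\om(0)$. In case (b) of Lemma \ref{lem:alt} this is immediate, and $c=\E\int_0^TD_0z(r)Y(r)^{-1}dr$ has the asserted sign.

In case (a), \eqref{eq:incr} gives, for $s<t$ in $\cT$,
\[
|\om(t)-\om(s)|^2\le C\Big(\int_s^tg\,dr\Big)^2+C\int_s^t|\om(r)-\om(s)|^2dr.
\]
By Gronwall's lemma, $|\om(t)-\om(s)|\le C\int_s^tg\,dr$. Hence $\om$ has a representative in $H^1(0,T)$. For this representative both sides of \eqref{eq:pointwise} are continuous. At $s=0$ we obtain
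\[
\kappa(0)c-F_\xi(0,-c)=\rho(0)=\E\int_0^T\frac{K(r)}{Y(r)}D_0z(r)\,dr.
\]
The left side is strictly increasing in $c$, and vanishes at $c=0$ if $F_\xi(0,0)=0$. By (a), the right side has the sign of $D_0z$.
\end{proof}

Some regularity of $s\mapsto D_sz$ is essential for this conclusion.

\begin{thm}\label{thm:generic}
Assume (H4). Let $\cF_t$ be the augmented filtration of a Brownian motion $(W,\widetilde W)$ in $\R^{1+k}$, $k\ge0$. For every $z$ in a dense $G_\delta$ subset of $\cL_p$, the minimizer $\ou$ is not a Radon measure on any open subinterval of $(0,T)$. In particular, the drifts for which $J$ has a minimizer in $L^1(0,T)$ form a meagre set. This set is dense if $F_\xi(0,0)=0$.
\end{thm}
\begin{proof}
We indicate the dependence on $z$ by a subscript. We first show that $z\mapsto\om_z$ is continuous from $\cL_p$ to $L^p(0,T)$. If $z_n\to z$, then $\cS z_n\to\cS z$ in $L^p(dt\otimes\bP)$. The optimal errors are bounded in this space, since $J_{z_n}[\ou_{z_n}]\le J_{z_n}[0]$. As $I$ is Lipschitz on bounded sets,
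\[
J_z[\ou_{z_n}]=J_{z_n}[\ou_{z_n}]+o(1)\le J_{z_n}[\ou_z]+o(1)=J_z[\ou_z]+o(1).
\]
Proposition \ref{prop:conv} gives the continuity.

For $n\in\mathbb N$ and rational $0<t_1<t_2<T$, consider the set of $z$ such that $\om_z$ has essential variation at most $n$ on $(t_1,t_2)$. It is closed, since the variation is lower semicontinuous in $L^1$. By Baire's theorem, it suffices to find a dense set of drifts for which $\om_z$ has bounded variation on no interval.

Take $\cG=\sigma(\widetilde W)$. Call a drift elementary if it is a finite sum of terms
\[
\one_{(r,r']}(t)\,\chi\,f\Big(\int_0^Th_1dW,\dots,\int_0^Th_ldW\Big),
\]
where $\chi$ is bounded and $\sigma(\widetilde W(s),s\le r)$-measurable, $f\in C_b^\infty$, and $h_i\in C_c^\infty(0,r)$. These drifts are dense in $\cL_p$, because adapted step processes are dense and the variables $\chi f(\cdots)$ span a dense subspace of $L^p(\cF_r)$. They satisfy (\emph{H5}), with the $h_i$ as components of $\beta$, and $D_0z=0$. By Theorem \ref{thm:structure}, this proves the last assertion.

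Now add $\int_0^th\,dW$ to an elementary drift, where $h$ is continuous, nowhere differentiable and uniformly small. The resulting drifts are still dense and satisfy \eqref{eq:withh}. Suppose that for one of them $\om$ agrees a.e.\ with a function of bounded variation on $[t_1,t_2]\subset(0,T)$. We choose this representative.

In case (b) of Lemma \ref{lem:alt}, the coefficient of $h$ in \eqref{eq:degenerate} is positive and absolutely continuous on $[t_1,t_2]$. So $h$ has bounded variation there. In case (a), sum \eqref{eq:incr} over a partition with points in $\cT\cap[t_1,t_2]$, using $\|\om-\om(s)\|_{L^2(s,t)}\le\sqrt T\operatorname{Var}(\om;[s,t])$. This shows that the continuous function $h\pi$ has bounded variation on $[t_1,t_2]$. Since $\pi$ is positive and absolutely continuous there, so has $h$. In both cases $h$ is differentiable somewhere, a contradiction.
\end{proof}

\section{Minimizing families}\label{sec:penal}

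Let $\Psi:[0,\infty)\to[0,\infty)$ be convex, strictly increasing and superlinear, with $\Psi(0)=0$. Following \cite{AD}, set
\[
J_\delta[u]=J[u]+\delta P[u],\qquad P[u]=\int_0^T\Psi(|u|)dt,\qquad\delta>0.
\]
As in \cite[Theorem 5.8]{AD}, $J_\delta$ has a minimizer $u_\delta\in L^1(0,T)$. Indeed, $J$ and $P$ are weakly lower semicontinuous, and the sublevel sets of $P$ are uniformly integrable, hence weakly compact. Comparing $u_\delta$ with bounded controls, which are dense in $L^1$, gives $J[u_\delta]\to\inf_{L^1}J$ as $\delta\to0$.

Under (\emph{H1}), (\emph{H2+}) and (\emph{H3}), Proposition \ref{prop:conv} therefore shows that the states $\cS u_\delta$ converge, whether or not a minimizer exists in $L^1$. When one exists, \cite[Theorem 5.15]{AD} can be strengthened as follows.

\begin{prop}\label{prop:strong}
Assume (H1) and (H2+). Suppose that $J$ has a minimizer $\ou$ over $L^1(0,T)$ with $P[\ou]<\infty$. Then, for every $q$,
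\[
\E\sup_{t\le T}|\cS u_\delta(t)-\cS\ou(t)|^q\to0\qquad\text{as }\delta\to0.
\]
If $\Psi$ is strictly convex, then also $u_\delta\to\ou$ in $L^1(0,T)$.
\end{prop}
\begin{proof}
From $J_\delta[u_\delta]\le J_\delta[\ou]$ we get $P[u_\delta]\le P[\ou]$, so the $u_\delta$ are uniformly integrable. Every weak limit point minimizes $J$, hence $u_\delta\rightharpoonup\ou$ by uniqueness. The functions $m_{u_\delta}$ are equicontinuous and converge pointwise to $m_{\ou}$, so they converge uniformly. Lemma \ref{lem:moments} gives the first claim.

By weak lower semicontinuity, $\frac12P[u_\delta]+\frac12P[\ou]-P[\frac12(u_\delta+\ou)]\to0$. For strictly convex $\Psi$ this forces convergence in measure, as in Proposition \ref{prop:conv}. Uniform integrability completes the proof.
\end{proof}

For the rest of this section we take $\Psi(x)=x^2/2$ and assume (\emph{H1}), (\emph{H4}) and (\emph{H5}). Thus $\ou=c\dirac+v$. The penalized controls must reproduce the impulse within a short initial interval. The cost of doing so is governed by
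\[
V(x)=F(0,x-c)-F(0,-c)-F_\xi(0,-c)x+\tfrac12\kappa(0)x^2.
\]
This function is strictly convex, with minimum $V(0)=0$. Its last term accounts for the noise that enters during the initial interval and persists until time $T$.

\begin{lem}\label{lem:layer}
Let $u^\tau\in L^1(0,T)$ and $w=w^\tau=\om-m_{u^\tau}$. Suppose that, as $\tau\to0$, $w\to0$ in $L^p(0,T)$ and $\sup_{[0,\tau]}|w|$ stays bounded. Then
\[
J[u^\tau]-J[\ou]\ge\int_0^\tau V(w(t))dt+o(\tau),
\]
with equality if $w=0$ on $(\tau,T)$.
\end{lem}
\begin{proof}
Let $B(t,y)=F(t,\ox+y)-F(t,\ox)-F_\xi(t,\ox)y\ge0$. By \eqref{eq:duality} with $\gamma=F_\xi(t,\ox)$,
\[
J[u^\tau]-J[\ou]=\E\int_0^TB(t,\cR w(t))dt.
\]
Uniformly for $t\le\tau$, we have $\ox(t)\to-c$ and $\cN w(t)\to0$ in every $L^q(\Omega)$. Hence the integral over $(0,\tau)$ equals
\begin{equation}\label{eq:inner}
\int_0^\tau\big(V(w)-\tfrac12\kappa(0)w^2\big)dt+o(\tau).
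\end{equation}

For $t>\tau$, write $\cR w=y_1+y_2$ and introduce $\widetilde\xi$, where
\[
y_1(t)=\Phi(t,\tau)\cN w(\tau),\qquad y_2=\cR(w\one_{(\tau,T)}),\qquad\widetilde\xi(t)=\E[\ox(t)\mid\cH_\tau].
\]
By Lemma \ref{lem:moments}, \eqref{eq:poincare} and \eqref{eq:Deta},
\[
\|y_1(t)\|_q\le C_q\sqrt\tau,\qquad\|y_2(t)\|_q\le|w(t)|+C_q\|w\|_{L^2},\qquad\|\ox(t)-\widetilde\xi(t)\|_2\le C\sqrt\tau.
\]
By interpolation, $\ox-\widetilde\xi$ tends to zero in every $L^q(\Omega)$, uniformly in $t$. So any fixed linear combination $y$ of $y_1$, $y_2$ and $\ox-\widetilde\xi$ satisfies $\int_\tau^T\|y\|_{4p}^pdt\to0$. It follows that
\begin{equation}\label{eq:nem}
\int_\tau^T\|F_{\xi\xi}(t,\ox+y)-Q(t)\|_4\,dt\to0.
\end{equation}
Indeed, the integrand tends to zero in measure on $(0,T)$ and is at most $C(1+\|y\|_{4p}^p)$. By bounded convergence, \eqref{eq:nem} may be averaged over bounded coefficients of $y$.

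Put $\Delta(x)=F_\xi(t,x+y_2)-F_\xi(t,x)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
B(t,y_1+y_2)=B(t,y_2)+y_1\Delta(\ox)+y_1^2\int_0^1(1-\theta)F_{\xi\xi}(t,\ox+y_2+\theta y_1)d\theta.
\end{equation}
The first term is non-negative, and is zero if $w=0$ on $(\tau,T)$.

The variables $\Phi(t,\tau)$, $y_2$ and $\widetilde\xi$ are $\cH_\tau$-measurable, while $\cN w(\tau)$ is centered and independent of $\cH_\tau$. Thus $\E[y_1\Delta(\widetilde\xi)]=0$, and
\[
|\E[y_1\Delta(\ox)]|\le\|y_1\|_4\|\ox-\widetilde\xi\|_2\int_0^1\big\|\Delta'\big(\widetilde\xi+\theta(\ox-\widetilde\xi)\big)\big\|_4d\theta.
\]
By \eqref{eq:nem}, the integral of the right side over $(\tau,T)$ is $o(\tau)$.

Again by \eqref{eq:nem}, we may replace the last term of \eqref{eq:taylor} by $\frac12y_1^2F_{\xi\xi}(t,\widetilde\xi)$, with a total error $o(\tau)$. By independence, \eqref{eq:second} and \eqref{eq:nem}, it then contributes
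\[
\tfrac12\E[\cN w(\tau)^2]\int_\tau^T\E[\Phi(t,\tau)^2F_{\xi\xi}(t,\widetilde\xi)]dt=\tfrac12\kappa(0)\int_0^\tau w^2dt+o(\tau).
\]
Adding \eqref{eq:inner} proves the lemma.
\end{proof}

What remains is a deterministic transition problem, to which the argument of Modica and Mortola \cite{MM} applies.

\begin{thm}\label{thm:rate}
Assume (H1), (H4) and (H5), and let $\Psi(x)=x^2/2$. Set
\[
\Lambda=\Big|\int_0^c\sqrt{2V(x)}\,dx\Big|,
\]
which is positive if and only if $c\ne0$. As $\delta\to0$,
\[
\frac{J_\delta[u_\delta]-J[\ou]}{\sqrt\delta}\to\Lambda,\qquad\sqrt\delta\,\|u_\delta\|_{L^2(0,T)}^2\to\Lambda,\qquad\frac{J[u_\delta]-J[\ou]}{\sqrt\delta}\to\frac\Lambda2.
\]
\end{thm}
\begin{proof}
Put $\eps=\sqrt\delta$ and $j(\delta)=J_\delta[u_\delta]-J[\ou]$. If $c=0$, then $j(\delta)\le\delta\|v\|_{L^2}^2/2$ and all three limits are zero. Assume $c\ne0$. Controls $u\in L^2$ correspond to functions $w=\om-m_u\in H^1$ with $w(0)=c$, through $u=v+aw-w'$.

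\emph{Upper bound.} Fix $\iota>0$. Let $\chi$ solve $\chi'=-\operatorname{sgn}(c)\sqrt{2V(\chi)+\iota}$ with $\chi(0)=c$, until the time $M$ at which it reaches zero. Set $\chi=0$ afterwards. Lemma \ref{lem:layer}, with $w(t)=\chi(t/\eps)$ and $\tau=M\eps$, gives
\[
\limsup_{\delta\to0}\frac{j(\delta)}\eps\le\int_0^M\big(V(\chi)+\tfrac12\chi'^2\big)dt\le\int_0^M\chi'^2dt=\Big|\int_0^c\sqrt{2V+\iota}\,dx\Big|.
\]
Letting $\iota\to0$ bounds the upper limit by $\Lambda$.

\emph{Lower bound.} Now let $w=\om-m_{u_\delta}$, fix any $M>0$, and put $\tau=M\eps$. The upper bound gives $\|u_\delta\|_{L^2}^2\le C/\eps$, so $|m_{u_\delta}|\le C\sqrt M$ on $[0,\tau]$. By Proposition \ref{prop:conv}, $w\to0$ in $L^p$. Thus Lemma \ref{lem:layer} applies. Since $u_\delta+w'=v+aw$ is bounded in $L^2$,
\[
j(\delta)\ge\int_0^\tau\Big(V(w)+\frac{\eps^2}2w'^2\Big)dt+o(\eps)\ge\eps\int_0^\tau\sqrt{2V(w)}\,|w'|dt+o(\eps).
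\]
For small $\delta$, the first inequality and the upper bound give $t\le\tau$ with $V(w(t))\le(\Lambda+1)/M$. So $w$ travels from $c$ to the set $\{V\le(\Lambda+1)/M\}$, which shrinks to $\{0\}$ as $M\to\infty$. The second inequality then gives $\liminf j(\delta)/\eps\ge\Lambda$.

\emph{The other limits.} For $\theta>0$, testing $J_{\theta\delta}$ with $u_\delta$ gives
\[
j(\theta\delta)-j(\delta)\le\tfrac12(\theta-1)\delta\|u_\delta\|_{L^2}^2.
\]
Divide by $\sqrt\delta$ and let $\delta\to0$; the left side tends to $(\sqrt\theta-1)\Lambda$. Letting $\theta\to1$ from above and from below proves the second limit. The third follows by subtraction.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Diffusion drifts}
Let $(W,\widetilde W)$ be a two-dimensional $\cF_t$-Brownian motion, and let
\begin{equation}\label{eq:diffusion}
dz=\mu(t,z)dt+\sigma(t,z)dW+\widetilde\sigma(t,z)d\widetilde W,\qquad z(0)=z_0\in\R.
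\end{equation}
We assume that the coefficients are $C^{1,2}$ with bounded first derivatives in $x$, and that $\sigma_t$ and $\sigma_{xx}$ have polynomial growth.

\begin{cor}\label{cor:diffusion}
Let $z$ be as in \eqref{eq:diffusion}. Let $F$ satisfy (H4) and $F_\xi(0,0)=0$, for instance $F=|\xi|^p/p$ with $p\ge2$. Then $c$ has the sign of $\sigma(0,z_0)$. In particular, $J$ has a minimizer in $L^1(0,T)$ if and only if $\sigma(0,z_0)=0$.
\end{cor}
\begin{proof}
Take $\cG=\sigma(\widetilde W)$. Let $Z>0$ solve $dZ=Z(\mu_xdt+\sigma_xdW+\widetilde\sigma_xd\widetilde W)$ with $Z(0)=1$, the coefficients being evaluated along $z$. The processes $z$, $Z$ and $1/Z$ have bounded moments of all orders. By \cite[Sections 2.2 and 2.3]{Nu},
\[
D_sz(t)=Z(t)Z(s)^{-1}\sigma(s,z(s))\one_{\{s\le t\}}.
\]
By It\^o's formula, $\beta=\sigma(\cdot,z)/Z$ belongs to $\cI$. So (\emph{H5}) holds with $\alpha=Z$, and $D_0z(t)=Z(t)\sigma(0,z_0)$. Now apply Theorem \ref{thm:structure}.
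\end{proof}

\subsection{The least mean squared error approximation}
Let $F=\xi^2/2$. In this case the minimizer is explicit, and no regularity of $z$ is needed. Put
\[
\kappa(s)=\int_s^Te^{2A(t)-2A(s)+t-s}dt,\qquad\cZ(s)=\int_s^T\E[X(t)\Phi(t,s)]dt.
\]
This $\kappa$ agrees with that of Section \ref{sec:structure}, and $\cZ$ is the right side of the Fredholm equation in \cite[Proposition 6.2]{AD}.

\begin{prop}\label{prop:quadratic}
Let $F=\xi^2/2$ and $z\in\cL_2$. Then $\cZ\in H^1(0,T)$ and
\[
\om=-\frac{\cZ'+a\cZ}{1+\kappa}.
\]
A minimizer exists in $L^1(0,T)$ if and only if $\cZ'+a\cZ$ has an absolutely continuous representative on $[0,T]$ that vanishes at $0$.
\end{prop}
\begin{proof}
Polarizing \eqref{eq:second} gives
\[
\E\int_0^T\cR m\,\cR k\,dt=\int_0^T(1+\kappa)mk\,dt,\qquad m,k\in L^2(0,T).
\]
For $k=e^{A-A(s)}\one_{[s,T]}$ we have $\cR k=\Phi(\cdot,s)\one_{[s,T]}$. Hence \eqref{eq:EL} reads
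\[
e^{A(s)}\cZ(s)=\int_s^Te^{A}(1+\kappa)\om\,dt.
\]
Differentiation gives the formula. The criterion follows because $1+\kappa$ is Lipschitz and at least $1$.
\end{proof}

\subsection{The dependence case of Ascione and D'Onofrio}
In \cite[Section 6.4]{AD} the data are $F=\xi^2/2$, $T=1$, $a\equiv1$ and $z(t)=e^{W(t)-t/2}$. It is conjectured there that the penalized minimizers are bounded in some $L^r$ with $r>1$, and that a minimizer exists in $L^2(0,1)$. Since $dz=z\,dW$ and $z(0)=1$, Corollary \ref{cor:diffusion} shows that there is no minimizer even in $L^1(0,1)$. A weak limit point of $u_\delta$ would be one, so the boundedness fails too.

Here $X(t)=(e^t-1)z(t)$, and
\[
\cZ(s)=\frac{3-2e^s+(2e-3)e^{2-2s}}6,\qquad1+\kappa(s)=\frac{2+e^{3-3s}}3.
\]
Proposition \ref{prop:quadratic} gives
\[
\om(s)=\frac{4e^s-3+(2e-3)e^{2-2s}}{2(2+e^{3-3s})},\qquad c=\frac{2e^3-3e^2+1}{2(e^3+2)}\approx0.4302.
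\]
Since $V(x)=\frac12(1+\kappa(0))x^2$, Theorem \ref{thm:rate} yields
\[
\|u_\delta\|_{L^2(0,1)}^2\sim\frac\Lambda{\sqrt\delta},\qquad\Lambda=\frac{c^2}2\sqrt{\frac{e^3+2}3}\approx0.2511.
\]

\begin{rmk}
For $\delta=10^{-2},\dots,10^{-5}$, the values of $\Lambda/\sqrt\delta$ are $2.51$, $7.94$, $25.1$ and $79.4$. The corresponding computed values in \cite[Table 3]{AD} are $2.75$, $8.18$, $24.6$ and $86.4$. That table levels off only for $\delta\le10^{-7}$, where the width $\sqrt\delta$ of the initial layer is well below the mesh size $1/600$.
\end{rmk}

\appendix
\section{Proof of Lemma \ref{lem:H1}}\label{app}

For a partition $(s_i)$ of $[0,T]$, write $\Delta_if=f(s_{i+1})-f(s_i)$ and
\[
\Sigma(f)=\sum_i\frac{|\Delta_if|^2}{s_{i+1}-s_i}.
\]
By F.~Riesz's criterion, $f$ is absolutely continuous with $f'\in L^2$ if $\Sigma(f)$ is bounded over all partitions.

For $U\in L^2(\Omega)$, let $f_U(s)=\E[U\beta(s)]$ and $U_i=\E[U\mid\cF_{s_i}]$. The martingale part $M$ of $\beta$ satisfies $\E[U\Delta_iM]=\E[(U_{i+1}-U_i)\Delta_iM]$. Therefore
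\[
|\Delta_if_U|\le\|U\|_2\int_{s_i}^{s_{i+1}}\|\mu(r)\|_2dr+C\|U_{i+1}-U_i\|_2\sqrt{s_{i+1}-s_i}.
\]
The increments $U_{i+1}-U_i$ are orthogonal, so $\Sigma(f_U)\le C\|U\|_2^2$.

The function in the lemma is $f(s)=\int_s^Tf_{\Theta(t)}(s)dt$. Since $\sup_s\|\beta(s)\|_2<\infty$,
\[
|\Delta_if|\le C\int_{s_i}^{s_{i+1}}\|\Theta(t)\|_2dt+\int_0^T|\Delta_if_{\Theta(t)}|dt.
\]
The Cauchy--Schwarz inequality gives $\Sigma(f)\le C\int_0^T\|\Theta(t)\|_2^2dt$, as required.\qed

\end{document}
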